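# An accelerated extragradient algorithm with optimal curvature-free complexity for equilibrium problems on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Keywords:** Equilibrium problem; Hadamard manifold; Extragradient method; Cyclic monotonicity; Acceleration; Oracle complexity

**Abstract.** Extragradient algorithms solve a $\beta$-strongly pseudomonotone equilibrium problem with Lipschitz-type constant $L\ge\beta$ in $O((L/\beta)\log(1/\varepsilon))$ strongly convex programs. We ask when this can be improved on a Hadamard manifold. The answer depends on the circulation $K$ of the bifunction, a constant that vanishes exactly for cyclically monotone bifunctions. We give an algorithm that, knowing $\beta$ but neither $L$ nor $K$, needs
$$O\Big(\beta^{-1}\sqrt{L(\min\{K,L\}+\beta)}\,\log(1/\varepsilon)\Big)$$
programs, with a constant independent of curvature and dimension. Each program minimizes one convex section $f(x,\cdot)$ plus at most three squared distances. For large $L/\beta$, this order is optimal among deterministic methods on every Hadamard manifold of sufficiently large dimension, even if a query reveals the whole section. We also prove a computable error bound, convergence for pseudomonotone problems under the usual semicontinuity assumption, and a gap estimate for monotone problems.

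## 1. Introduction

This paper determines how many convex programs are needed to solve an equilibrium problem on a Hadamard manifold, in terms of how much the problem rotates. Let $C$ be a nonempty, closed, and convex subset of a Hadamard manifold $\mathcal M$. Let $f:C\times C\to\mathbb R$ vanish on the diagonal and be convex in its second argument. The equilibrium problem (EP), studied in this setting since Colao et al. [2], is to
$$\text{find } s^*\in C \text{ such that } f(s^*,y)\ge 0\quad(\forall y\in C).\tag{1.1}$$

Quoc et al. [3] adapted the extragradient method to EPs in Euclidean spaces. Cruz Neto et al. [4] carried it to Hadamard manifolds, and Ansari and Islam [5] made its step sizes adaptive. Tan, Qin and Yao [1] analyzed three adaptive algorithms under the Lipschitz-type condition
$$f(x,z)-f(x,y)-f(y,z)\le L\,d(x,y)\,d(y,z)\quad(\forall x,y,z\in C).\tag{1.2}$$
For $\beta$-strongly pseudomonotone bifunctions, their linear rates guarantee relative accuracy $\varepsilon$ after a number of programs of order $(L/\beta)\log(1/\varepsilon)$. Recent proximal point methods for (1.1), under other assumptions, can be found in [6,7].

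The extragradient step exists to neutralize rotation, but (1.2) does not measure rotation. The Nash–Cournot bifunction on which the algorithms of [1] are tested can have arbitrarily large $L$, and yet its sum around any closed polygon is nonpositive (Example 5.1). This suggests a second constant. The *circulation* of $f$ is the least $K\in[0,\infty]$ such that
$$\sum_{k=0}^{m-1} f(x_k,x_{k+1})\le K\Big(\sum_{k=0}^{m-1} d(x_k,x_{k+1})\Big)^2\qquad(\forall x_0,\dots,x_m\in C,\ x_m=x_0).\tag{1.3}$$
Thus $K=0$ means that $f$ is cyclically monotone [8]. We ask: *what is the complexity of (1.1) in terms of $L$, $K$ and $\beta$, and does it depend on the curvature?*

In linear spaces, weak rotation is known to help. Azizian et al. [9] accelerated games whose Jacobian spectrum lies in a thin ellipse, with local guarantees in the nonlinear case. Wang and Li [10] treated weakly coupled saddle problems. For equal moduli $\beta$ and coupling $K$, their bound is $\sqrt{L(K+\beta)}/\beta$ up to logarithms. Lee, Ryu and Yun [11] obtained a better order when the gradient part and the remainder of an operator are supplied by separate oracles.

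On manifolds the situation is different. Negative curvature obstructs the acceleration of gradient methods even for minimization, where nothing rotates [12,13]. Criscitiello and Kim [14] recovered curvature-free acceleration for minimizing sums of horospherically convex functions, using a Fréchet mean oracle. We know of no accelerated method for (1.1) on Hadamard manifolds.

In this paper we show that, for $K\le L$ and large $L/\beta$, the deterministic complexity in high dimension is
$$\Theta\Big(\frac{\sqrt{L(K+\beta)}}{\beta}\log\frac1\varepsilon\Big),$$
and that curvature plays no role in it. The upper bound (Theorem 4.1) holds on every Hadamard manifold. It is attained by an extragradient algorithm that uses $\beta$ and adapts to $L$ and $K$. The lower bound (Theorem 4.3) holds on a small ball in every Hadamard manifold of sufficiently large dimension. There is no conflict with [12,13], because a convex section $f(x,\cdot)$ carries more information than a gradient. Indeed, on a curved manifold the linearization $\langle v,\exp_x^{-1}(\cdot)\rangle$ need not be convex [15].

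The main step is Lemma 3.1. There is no objective function, so we write the error of an accelerated scheme as a weighted sum of $f$ around closed polygons and apply (1.3). Several ingredients are borrowed. The three-sequence scheme is that of Auslender and Teboulle [16]. Geometrically increasing regularization is used to reduce gradients in [17]. Our acceptance test is a bifunction form of the test in Nemirovski's prox-method [18]. The lower bound combines the resisting oracle of [19] with a Toeplitz construction in the spirit of [20].

Section 2 collects the tools and the properties of the circulation. Section 3 presents the algorithm and proves its convergence. Section 4 contains the error bound, the rates and the lower bound. Section 5 gives two examples, and Section 6 concludes.

## 2. Theoretical framework

### 2.1. Hadamard manifolds

Throughout, $\mathcal M$ is a finite-dimensional Hadamard manifold, and $[x,y]_\theta:=\exp_x(\theta\exp_x^{-1}y)$ for $\theta\in[0,1]$. The following facts are standard; see, e.g., [1,21].

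Closed balls are convex, compact, and homeomorphic to Euclidean balls. The metric projection onto a closed convex set is nonexpansive. The map $\exp_o^{-1}$ is a nonexpansive diffeomorphism with $\|\exp_o^{-1}x\|=d(o,x)$. Finally,
$$d([x,y]_\theta,[x,y']_\theta)\le\theta\,d(y,y').\tag{2.1}$$

### 2.2. Convex analysis

A function $\varphi:C\to\mathbb R$ is *$\nu$-strongly convex* if
$$\varphi([x,y]_\theta)\le(1-\theta)\varphi(x)+\theta\varphi(y)-\tfrac\nu2\theta(1-\theta)d^2(x,y).$$
Moduli add under sums, and $\frac12d^2(p,\cdot)$ is $1$-strongly convex.

**Lemma 2.1** ([21, Section 2.2]). *A lower semicontinuous $\nu$-strongly convex function $\varphi$ on $C$, with $\nu>0$, has a unique minimizer $u$, and*
$$\varphi(y)\ge\varphi(u)+\tfrac\nu2d^2(u,y)\quad(\forall y\in C).$$

We write $\operatorname{prox}_{\tau\varphi}(s)$ for the minimizer of $\varphi+\frac1{2\tau}d^2(s,\cdot)$ on $C$.

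The bifunction $f$ is *monotone* if $f(x,y)+f(y,x)\le0$. It is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$, and *$\beta$-strongly pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le-\beta d^2(x,y)$. The solution set of (1.1) is denoted by $\Omega$. Our standing assumptions are:

**(A1)** $f(x,x)=0$, and $f(x,\cdot)$ is convex and lower semicontinuous, for each $x\in C$.

**(A2)** $f$ satisfies (1.2) with some $L>0$.

### 2.3. Circulation of a bifunction

For $\psi:C\to\mathbb R$, put $f_\psi(x,y):=f(x,y)+\psi(y)-\psi(x)$. The function $\psi$ cancels in (1.2) and (1.3), so $h=f_\psi$ has the same constants $L$ and $K$ as $f$. Taking $z=x$ in (1.2) and $m=2$ in (1.3) gives
$$-L\,d^2(x,y)\le h(x,y)+h(y,x)\le4K\,d^2(x,y).\tag{2.2}$$

**Proposition 2.1.**

(i) *If $f$ is monotone, then $K\le L/2$.*

(ii) *Let $\Phi:C\to\mathbb R^m$ be nonexpansive. Let $F:\mathbb R^m\to\mathbb R^m$ be monotone and $C^1$, with $\|DF\|\le L$ and $\|DF-DF^{\top}\|\le\omega$. Then, for any $\psi$,*
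$$f(x,y)=\langle F(\Phi(x)),\Phi(y)-\Phi(x)\rangle+\psi(y)-\psi(x)$$
*is monotone, satisfies (1.2), and has circulation at most $\omega/4$.*

**Proof.** Consider a closed polygon $x_0,x_1,\dots$ of length $\ell$. All its vertices lie within $\ell/2$ of $x_0$.

(i) Monotonicity and (1.2) give
$$f(x_k,x_{k+1})\le-f(x_{k+1},x_k)\le f(x_0,x_{k+1})-f(x_0,x_k)+\tfrac12L\ell\,d(x_k,x_{k+1}).$$
Now sum over $k$.

(ii) Monotonicity is immediate. The left side of (1.2) equals $\langle F(\Phi(x))-F(\Phi(y)),\Phi(z)-\Phi(y)\rangle$, which proves (1.2).

Put $p_k=\Phi(x_k)$. Since $F$ is monotone, $\langle F(p_k),p_{k+1}-p_k\rangle$ is at most the line integral of $F$ from $p_k$ to $p_{k+1}$. By Stokes' theorem, the sum of these integrals is at most $\omega$ times the total area of the triangles $p_0p_kp_{k+1}$. This area is at most $\sum_k\frac\ell4\|p_{k+1}-p_k\|\le\ell^2/4$. □

**Lemma 2.2.** *Let $h=f_\psi$, where $\psi$ is continuous and $\nu$-strongly convex with $\nu>0$. Suppose that $\nu\ge8K$ or that $f$ is monotone. Then the EP for $h$ has a unique solution $z$, and*
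$$h(z,y)\ge\tfrac\nu2d^2(z,y)\quad(\forall y\in C).\tag{2.3}$$

**Proof.** In both cases
$$h(x,y)+h(y,x)\le\tfrac\nu2d^2(x,y).\tag{2.4}$$
Every solution satisfies (2.3) by Lemma 2.1, so (2.4) gives uniqueness.

Fix $o\in C$ and $R>0$, and let $C_R=C\cap\bar B(o,R)$. Let $Tx$ minimize $h(x,\cdot)$ on $C_R$. For $x,x'\in C_R$, Lemma 2.1, (1.2) and (2.4) yield
$$\begin{aligned}\nu\,d^2(Tx,Tx')&\le h(x,Tx')-h(x',Tx')+h(x',Tx)-h(x,Tx)\\&\le\tfrac\nu2d^2(x,x')+4LR\,d(x,x').\end{aligned}$$
Hence $T$ is continuous. Compose it with the projection of $\bar B(o,R)$ onto $C_R$. Brouwer's theorem gives $z=Tz$.

Then $h(z,o)\ge\frac\nu2d^2(z,o)$, so $h(o,z)\le0$ by (2.4). The set $\{y\in C:h(o,y)\le0\}$ is bounded by Lemma 2.1. For large $R$, therefore, $d(o,z)<R$. Thus $z$ is a local, and hence a global, minimizer of the convex function $h(z,\cdot)$ on $C$. □

## 3. Main results

Our algorithm keeps the corrector of the extragradient method. It replaces the predictor by an accelerated procedure, which permits much longer steps. The basic routine uses only proximal steps and geodesic averages.

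---

**Procedure 3.1:** $\mathsf H(h,\nu,N;x_0)$

**Initialization:** Set $v_0=x_0$ and
$$A_k=\frac{8k(k+1)}{\nu N(N+1)},\qquad a_k=A_k-A_{k-1},\qquad\theta_k=\frac{a_k}{A_k}=\frac2{k+1}.$$

**Iterative Steps:** For $k=1,\dots,N$, compute
$$y_k=[x_{k-1},v_{k-1}]_{\theta_k},\qquad v_k=\operatorname{prox}_{a_kh(y_k,\cdot)}(v_{k-1}),\qquad x_k=[x_{k-1},v_k]_{\theta_k}.$$
Return $x_N$.

---

**Procedure 3.2:** $\mathsf P(s,\mu,i)$

If $i=0$, return $\operatorname{prox}_{\mu^{-1}f(s,\cdot)}(s)$. Otherwise proceed as follows.

**Initialization:** Set $\mu_l=4^l\mu$, $w_{-1}=s$, and $h_0=f_\psi$ with $\psi=\frac\mu2d^2(s,\cdot)$.

*Step 1.* For $l=0,\dots,i$, obtain $w_l$ from $w_{l-1}$ by $l+5$ successive applications of $\mathsf H(h_l,\mu_l,2^{i-l+3};\cdot)$. Here, for $l\ge1$,
$$h_l(x,y)=h_0(x,y)+\tfrac{\mu_l}2\big(d^2(w_{l-1},y)-d^2(w_{l-1},x)\big).$$

*Step 2.* Return $\operatorname{prox}_{\mu_{i+1}^{-1}h_0(w_i,\cdot)}(w_i)$.

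---

**Algorithm 3.1**

**Initialization:** Choose $s_0\in C$ and a maximal step size $\bar\tau>0$. Set $n=0$ and $(j,i)=(0,0)$.

**Iterative Steps:**

*Step 1.* Put $\tau=2^{i-j}\bar\tau$ and compute $t=\mathsf P(s_n,1/\tau,i)$.

*Step 2.* Compute $u=\operatorname{prox}_{\tau f(t,\cdot)}(s_n)$.

*Step 3.* If
$$2\tau f(t,u)+d^2(s_n,u)\ge\tfrac12d^2(s_n,t),\tag{3.1}$$
accept the trial: set $t_n=t$, $\tau_n=\tau$, $s_{n+1}=u$, and increase $n$ by one. Otherwise replace $(j,i)$ by its successor in the list of pairs with $0\le i\le j$,
$$(0,0),\ (1,0),\ (1,1),\ (2,0),\ (2,1),\ (2,2),\ \dots$$
In both cases return to Step 1.

---

**Remark 3.1.** For $i=0$, Steps 1 and 2 are those of [1, Algorithm 3.1] with $\chi=1$. Every subproblem above minimizes one section $f(x,\cdot)$ plus a positive combination of at most three squared distances. We call such a subproblem a *program*. Since $\sum_{l\ge0}(l+5)2^{-l}=12$, a trial with the pair $(j,i)$ solves at most $96\cdot2^i+2\le100\cdot2^i$ programs.

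We first show that Procedure 3.1 halves the distance to the solution of a regularized problem.

**Lemma 3.1.** *Let $h=f_\psi$, where $\psi$ is continuous and $\nu$-strongly convex, $\nu>0$ and $\nu\ge2560K$. Let $z$ solve the EP for $h$. If $N\ge8\sqrt{L/\nu}$, then $x_N=\mathsf H(h,\nu,N;x_0)$ satisfies*
$$d(x_N,z)\le\tfrac12d(x_0,z).$$

**Proof.** By Lemma 2.1,
$$a_kh(y_k,v_k)+\tfrac12d^2(v_{k-1},v_k)+\tfrac12d^2(v_k,z)\le a_kh(y_k,z)+\tfrac12d^2(v_{k-1},z).\tag{3.2}$$
Convexity of $h(y_k,\cdot)$ and (2.2) give
$$\begin{aligned}a_kh(y_k,v_k)&\ge A_kh(y_k,x_k)-A_{k-1}h(y_k,x_{k-1})\\&\ge-A_kh(x_k,y_k)-A_{k-1}h(y_k,x_{k-1})-A_kL\,d^2(x_k,y_k).\end{aligned}$$
By (2.1), $d(x_k,y_k)\le\theta_kd(v_{k-1},v_k)$. Moreover $A_kL\theta_k^2\le32L/(\nu N^2)\le\frac12$. So (3.2) implies
$$\tfrac12d^2(v_k,z)-\tfrac12d^2(v_{k-1},z)\le a_kh(y_k,z)+A_kh(x_k,y_k)+A_{k-1}h(y_k,x_{k-1}).$$

Sum over $k=1,\dots,n$, where $n\le N$, and add $A_nh(z,x_n)$ to both sides. Using $A_k=a_1+\dots+a_k$ to regroup the terms, we obtain
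$$A_nh(z,x_n)+\tfrac12d^2(v_n,z)\le\tfrac12d^2(x_0,z)+\sum_{j=1}^na_j\Gamma_j,\tag{3.3}$$
where
$$\Gamma_j=h(z,x_n)+\sum_{k=j}^nh(x_k,y_k)+\sum_{k=j+1}^nh(y_k,x_{k-1})+h(y_j,z).$$
This is the sum of $h$ around the closed polygon $z,x_n,y_n,x_{n-1},\dots,x_j,y_j,z$.

Let $D=\max_{0\le k\le N}d(v_k,z)$. Since balls are convex, all $x_k$ and $y_k$ lie in $\bar B(z,D)$. Hence $d(x_k,y_k)$ and $d(y_k,x_{k-1})$ are at most $2\theta_kD$. For $k\ge2$ we have $\theta_k=1-A_{k-1}/A_k\le\ln(A_k/A_{k-1})$. The polygon therefore has length at most
$$2D+2\theta_jD+4D\sum_{k=j+1}^n\theta_k\le4D\Big(1+\ln\frac{A_n}{A_j}\Big).$$
By (1.3), and because $A_n\le8/\nu$,
$$\sum_{j=1}^na_j\Gamma_j\le16KD^2\int_0^{A_n}\Big(1+\ln\frac{A_n}{t}\Big)^2dt=80KA_nD^2\le\tfrac14D^2.$$

Since $h(z,x_n)\ge0$, (3.3) gives $\frac12D^2\le\frac12d^2(x_0,z)+\frac14D^2$. Thus $D^2\le2d^2(x_0,z)$. Now (3.3) with $n=N$, together with (2.3), yields $4d^2(x_N,z)\le d^2(x_0,z)$. □

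Closeness to the solution of the regularized problem does not by itself imply (3.1). The increasing weights in Procedure 3.2 close this gap without a logarithmic loss.

**Lemma 3.2.** *Put $\mu=1/\tau$. The test (3.1) holds in each of the following cases:*

(a) *$i=0$ and $\mu\ge2L$;*

(b) *$i\ge1$, $\mu\ge2560K$ and $4^i\mu\ge L$.*

**Proof.** Write $s=s_n$ and define $h_0$ as in Procedure 3.2. Then (3.1) is equivalent to
$$h_0(t,u)\ge-\tfrac\mu4d^2(s,t).\tag{3.4}$$

*Case (a).* By (1.2) and Lemma 2.1,
$$f(t,u)\ge\tfrac\mu2\big(d^2(s,t)+d^2(t,u)-d^2(s,u)\big)-L\,d(s,t)d(t,u).$$
Therefore
$$h_0(t,u)\ge\tfrac\mu2d^2(t,u)-L\,d(s,t)d(t,u)\ge-\tfrac{L^2}{2\mu}d^2(s,t),$$
and (3.4) follows.

*Case (b).* Let $z_l$ solve the EP for $h_l$; it exists by Lemma 2.2. Put
$$r=d(s,z_0),\qquad e_l=d(w_l,z_l),\qquad\rho_0=0,\qquad\rho_l=\mu_ld(w_{l-1},z_l)\quad(l\ge1),$$
and $\sigma_l^2=\rho_l^2+\mu_{l+1}^2e_l^2$. Lemma 3.1 gives
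$$e_0\le r/32,\qquad\mu_le_l\le2^{-l-5}\rho_l\quad(l\ge1).\tag{3.5}$$

We claim that
$$h_0(y,z_l)\le\rho_l\,d(y,z_l)\quad(\forall y\in C).\tag{3.6}$$
For $l\ge1$, (2.3) gives $h_l(z_l,y)\ge\frac{\mu+\mu_l}2d^2(z_l,y)$. Since $d(w_{l-1},y)\le d(w_{l-1},z_l)+d(z_l,y)$, it follows that
$$h_0(z_l,y)\ge\tfrac\mu2d^2(z_l,y)-\rho_ld(z_l,y).$$
For $l=0$ this inequality is (2.3) itself. Now (2.2) and $4K\le\mu/2$ prove (3.6).

Let $l<i$ and $\delta=d(z_l,z_{l+1})$. By (2.3) and (3.6),
$$\tfrac{\mu_{l+1}}2\delta^2\le h_{l+1}(z_{l+1},z_l)\le\rho_l\delta+\tfrac{\mu_{l+1}}2\big(e_l^2-d^2(w_l,z_{l+1})\big).$$
Since $\rho_l\delta-\frac{\mu_{l+1}}2\delta^2\le\rho_l^2/(2\mu_{l+1})$, this gives $\rho_{l+1}\le\sigma_l$. With (3.5) we obtain $\sigma_0\le\mu r/8$ and $\sigma_l^2\le(1+4^{-l-3})\sigma_{l-1}^2$ for $l\ge1$. Consequently,
$$\sigma_i\le e^{1/384}\mu r/8\le\tfrac3{20}\mu r.\tag{3.7}$$

It remains to treat Step 2 of the procedure. Put $M=\mu_{i+1}\ge4L$, $w=w_i$ and $D=d(w,t)$. By (1.2) and Lemma 2.1, for all $y\in C$,
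$$\begin{aligned}h_0(t,y)&\ge h_0(w,y)-h_0(w,t)-LD\,d(t,y)\\&\ge\tfrac M2\big(D^2+d^2(t,y)-d^2(w,y)\big)+\tfrac\mu2d^2(t,y)-LD\,d(t,y).\end{aligned}\tag{3.8}$$
Take $y=z_i$ and write $\delta=d(t,z_i)$. Using (3.6) and $LD\delta\le\frac M8(D^2+\delta^2)$, we find
$$\tfrac{3M}8D^2\le\tfrac M2e_i^2+\rho_i\delta-\tfrac{3M}8\delta^2\le\tfrac M2e_i^2+\tfrac{2}{3M}\rho_i^2.$$
Thus $MD\le\frac43\sigma_i$, and $(M+L)D\le\mu r/4$ by (3.7). Inserting $d(w,y)\le D+d(t,y)$ into (3.8) now gives
$$h_0(t,y)\ge\tfrac\mu2d^2(t,y)-\tfrac{\mu r}4d(t,y)\ge-\tfrac{\mu}{32}r^2\quad(\forall y\in C).\tag{3.9}$$

By (3.6), $h_0(t,z_0)\le0$. So the first inequality in (3.9) forces $d(t,z_0)\le r/2$, whence $r\le2d(s,t)$. The second inequality, with $y=u$, proves (3.4). □

From now on, $c$ denotes a positive absolute constant, and
$$K_*=\min\{K,L\},\qquad\Lambda=\sqrt{(K_*+1/\bar\tau)(L+1/\bar\tau)},\qquad T_n=\sum_{k=0}^{n-1}\tau_k.$$

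**Lemma 3.3.** *Algorithm 3.1 rejects only finitely many trials, and $1/(203\Lambda)\le\tau_n\le\bar\tau$. It produces $s_n$ after at most $c\Lambda(\bar\tau+T_n)$ programs.*

**Proof.** We find a pair $(j^*,i^*)$ that satisfies (a) or (b) of Lemma 3.2 and has $2^{j^*}\le203\bar\tau\Lambda$.

*Case 1: $2560K\ge L$.* Take $i^*=0$ and the least $j^*\ge0$ with $2^{j^*}\ge2L\bar\tau$. Then (a) holds, and
$$2^{j^*}\le4(L\bar\tau+1)\le4\sqrt{2560}\,\bar\tau\Lambda.$$

*Case 2: $2560K<L$.* Take the least integer $p\ge0$ with $2^p\ge2560K\bar\tau$. Then take the least $i^*\ge1$ with $4^{i^*}2^p\ge L\bar\tau$, and set $j^*=p+i^*$. Then (b) holds. By minimality, $2^p\le5120(K\bar\tau+1)$ and
$$4^{i^*}2^p\le4\max\{2^p,L\bar\tau\}\le8(L\bar\tau+1).$$
Multiplying these bounds gives $4^{j^*}\le40960\,\bar\tau^2\Lambda^2$.

In both cases $2^{j^*}\le203\bar\tau\Lambda$. This pair is never rejected, so $j\le j^*$ throughout. The bounds on $\tau_n$ follow.

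Each earlier pair is rejected at most once. By Remark 3.1, all rejected trials together cost at most $400\cdot2^{j^*}$ programs. The trial accepted at iteration $k$ costs at most $100\cdot2^i=100\cdot2^j\tau_k/\bar\tau$ programs. Summing and using $2^j\le203\bar\tau\Lambda$ completes the proof. □

**Lemma 3.4.** *For all $y\in C$,*
$$d^2(s_{n+1},y)\le d^2(s_n,y)-\tfrac12d^2(s_n,t_n)+2\tau_nf(t_n,y).\tag{3.10}$$
*In particular, $d(s_{n+1},t_n)\le d(s_n,t_n)/\sqrt2$.*

**Proof.** By Lemma 2.1,
$$2\tau_nf(t_n,y)+d^2(s_n,y)\ge2\tau_nf(t_n,s_{n+1})+d^2(s_n,s_{n+1})+d^2(s_{n+1},y).$$
Apply (3.1) to obtain (3.10), and take $y=t_n$ for the last claim. □

For convergence we add two conditions from [1]. The circulation may be infinite.

**(A3)** $f$ is pseudomonotone and $\Omega\ne\emptyset$.

**(A4)** $f(\cdot,y)$ is upper semicontinuous for each $y\in C$.

**Theorem 3.1.** *Under (A1)–(A4), the sequence $\{s_n\}$ generated by Algorithm 3.1 converges to a solution of (1.1).*

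**Proof.** For $p\in\Omega$ we have $f(t_n,p)\le0$. By Lemma 3.4, $d(s_n,p)$ is nonincreasing, $d(s_n,t_n)\to0$, and $d(s_n,s_{n+1})\to0$.

The sequence $\{s_n\}$ is bounded and $\tau_n$ is bounded away from zero. So (3.10) gives $\liminf_nf(t_n,y)\ge0$ for every $y\in C$. By (A4), any cluster point $s^*$ of $\{s_n\}$ belongs to $\Omega$. Then $d(s_n,s^*)$ is nonincreasing and tends to zero along a subsequence, so $s_n\to s^*$. □

## 4. Error bounds and optimal convergence rates

### 4.1. Error bound and linear convergence for strongly pseudomonotone EPs

We need strong pseudomonotonicity only at the solution:

**(A3)′** There are $s^*\in\Omega$ and $\beta>0$ such that $f(x,s^*)\le-\beta d^2(x,s^*)$ for all $x\in C$.

This condition implies $\Omega=\{s^*\}$. It holds for every solvable $\beta$-strongly pseudomonotone EP.

**Theorem 4.1.** *Assume (A1), (A2) and (A3)′, and put $\beta_0=\min\{\beta,1/\bar\tau\}$. Then Algorithm 3.1 satisfies*
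$$\frac{d(s_n,t_n)}{\sqrt2}\le d(s_n,s^*)\le\Big(2+\frac2{\tau_n\beta}\Big)d(s_n,t_n)\tag{4.1}$$
*and*
$$d(s_n,s^*)\le e^{-\beta_0T_n/5}\,d(s_0,s^*).\tag{4.2}$$
*If $\bar\tau=1/\beta$ and $0<\varepsilon\le\frac12$, it reaches $d(s_n,s^*)\le\varepsilon\,d(s_0,s^*)$ after at most*
$$c\,\frac{\sqrt{(L+\beta)(K_*+\beta)}}{\beta}\,\ln\frac1\varepsilon\tag{4.3}$$
*programs.*

**Proof.** Put $a=d(s_n,t_n)$ and $b=d(t_n,s^*)$. By (3.10),
$$d^2(s_{n+1},s^*)\le d^2(s_n,s^*)-\tfrac12a^2-2\tau_n\beta b^2.\tag{4.4}$$
This gives the first inequality in (4.1).

We have $d(s_n,s^*)\le a+b$. By Lemma 3.4, also $d^2(s_{n+1},s^*)\ge b^2-\sqrt2\,ab$. Hence (4.4) implies
$$2\tau_n\beta b^2\le\tfrac12a^2+(2+\sqrt2)ab.$$
If $b>a$, the right side is at most $4ab$. Thus $b\le\max\{a,2a/(\tau_n\beta)\}$, and (4.1) follows.

By the Cauchy–Schwarz inequality and $\tau_n\beta_0\le1$,
$$\tfrac12a^2+2\tau_n\beta_0b^2\ge\frac{2\tau_n\beta_0}{1+4\tau_n\beta_0}(a+b)^2\ge\tfrac25\tau_n\beta_0\,d^2(s_n,s^*).$$
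Together with (4.4), this proves (4.2).

Finally, let $\bar\tau=1/\beta$. The first $n$ with $T_n\ge5\beta^{-1}\ln(1/\varepsilon)$ has $T_n\le\beta^{-1}(1+5\ln(1/\varepsilon))$. Lemma 3.3 now gives (4.3). □

**Remark 4.1.** Let $L\ge\beta$. The bound (4.3) never exceeds the order $(L/\beta)\ln(1/\varepsilon)$ guaranteed in [1]. It is of order $\sqrt{L/\beta}\,\ln(1/\varepsilon)$ whenever $K\le\beta$. The stopping criterion (4.1) involves neither $L$ nor $K$.

### 4.2. Gap estimate for monotone EPs

Define the geodesic averages $\bar t_1=t_0$ and $\bar t_{n+1}=[\bar t_n,t_n]_{\tau_n/T_{n+1}}$.

**Theorem 4.2.** *Assume (A1) and (A2), and let $f$ be monotone. Given $R,\varepsilon>0$, take $\bar\tau=R^2/\varepsilon$. Then Algorithm 3.1 reaches*
$$\sup\{f(y,\bar t_n):y\in C,\ d(s_0,y)\le R\}\le\varepsilon$$
*after at most $c\sqrt{(1+LR^2/\varepsilon)(1+KR^2/\varepsilon)}$ programs.*

**Proof.** Convexity, monotonicity and (3.10) give
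$$T_nf(y,\bar t_n)\le\sum_{k<n}\tau_kf(y,t_k)\le-\sum_{k<n}\tau_kf(t_k,y)\le\tfrac12d^2(s_0,y).$$
The first $n$ with $T_n\ge\bar\tau/2$ has $T_n\le3\bar\tau/2$. Apply Lemma 3.3. □

### 4.3. A matching lower bound

A *deterministic method with $N$ queries* is given $\mathcal M$, $C$, $s_0$ and the constants of the problem class. It selects $x_1,\dots,x_N\in C$ one at a time and learns the entire function $f(x_k,\cdot)$ after selecting $x_k$. It then outputs $x_{N+1}\in C$. Algorithm 3.1 is such a method, with at most one query per program. In this subsection $K$ is a prescribed upper bound for the circulation.

**Theorem 4.3.** *Let $\beta>0$, $K\ge0$, $L\ge2048(K+\beta)$ and $N\ge1$. There is $m_0=m_0(N,L,K,\beta)$ with the following property. For every Hadamard manifold of dimension at least $m_0$ and every point $s_0$ in it, there is a closed ball $C$ centered at $s_0$ such that each deterministic method with $N$ queries satisfies*
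$$d(x_{N+1},s^*)\ge\frac12\exp\Big(-\frac{46N\beta}{\sqrt{L(K+\beta)}}\Big)\,d(s_0,s^*)>0$$
*for some smooth bifunction $f$ with solution $s^*$. This bifunction satisfies (A1) and (A2), has circulation at most $K$, and obeys $f(x,y)+f(y,x)\le-\beta d^2(x,y)$.*

**Proof.** *Step 1: a Toeplitz operator.* Put
$$\lambda=L/8,\qquad\eta=\sqrt{(K+\beta)/\lambda}\le\tfrac1{16},\qquad\rho=1-\eta,$$
and
$$G(\zeta)=\frac{1-\zeta}{1-\rho\zeta}=1-\eta\sum_{k\ge1}\rho^{k-1}\zeta^k.$$
Let $S$ be the shift $(Sx)_k=x_{k+1}$ on $\ell^2$, and set
$$B=\lambda(2I-S-S^\top)-K\,G(S).$$
The series gives $\|G(S)\|\le2$. Hence $\|B\|\le L/2+2K$ and $\|B-B^\top\|\le4K$. For $|\zeta|=1$,
$$\operatorname{Re}G(\zeta)=\frac{(1+\rho)|1-\zeta|^2}{2|1-\rho\zeta|^2}\le\frac{|1-\zeta|^2}{\eta^2}.$$
Since $K\le\lambda\eta^2$, the real part $\lambda|1-\zeta|^2-K\operatorname{Re}G(\zeta)$ of the symbol of $B$ is nonnegative. Parseval's identity gives $\langle Bx,x\rangle\ge0$.

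Moreover, $B$ maps vectors supported on the first $k-1$ coordinates to vectors supported on the first $k$.

*Step 2: a slowly decaying solution.* Let
$$\Psi(q)=4\beta-\lambda(1-q)^2/q-KG(q).$$
Put $w=\beta/(K+\beta)$ and $\delta=8w\eta\le\frac12$. Then $\Psi(1)>0$. Since $G(1-\delta)\ge\delta/(\eta+\delta)$,
$$\frac{\Psi(1-\delta)}{K+\beta}\le4w-64w^2-\frac{8w(1-w)}{1+8w}\le0.$$
For the last inequality, the second term dominates the first if $w\ge1/16$, and the third does if $w<1/16$. So $\Psi$ has a zero $q\in[1-\delta,1)$, and
$$q\ge e^{-2\delta}\ge\exp\big(-46\beta/\sqrt{L(K+\beta)}\big).\tag{4.5}$$

The vector $p=(q^k)_{k\ge1}$ satisfies $Sp=qp$ and $S^\top p=p/q-e_1$. Therefore $(B+4\beta I)p=\lambda e_1$.

Let $\Pi_m$ be the projection onto the first $m$ coordinates, let $B_m$ be the leading $m\times m$ block of $B$, and put $p^{(m)}=\lambda(B_m+4\beta I)^{-1}e_1$. Then
$$(B_m+4\beta I)(p^{(m)}-\Pi_mp)=\Pi_m(B+4\beta I)(p-\Pi_mp)\to0.$$
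The inverses have norm at most $1/(4\beta)$, so $p^{(m)}\to p$. Since $\|p-\Pi_Np\|=q^N\|p\|$, we may fix $m>N$ with
$$\|p^{(m)}-\Pi_Np^{(m)}\|\ge\tfrac12q^N\|p^{(m)}\|.\tag{4.6}$$
Set $m_0=m+N+1$.

*Step 3: transfer to the manifold.* Let $\xi=\exp_{s_0}^{-1}$. Choose $R\le1$ so small that the following hold on $C=\bar B(s_0,R)$:

(i) $d^2(x,y)\le2\|\xi(x)-\xi(y)\|^2$;

(ii) $\langle a,\xi(\cdot)\rangle+\beta d^2(s_0,\cdot)$ is convex whenever $\|a\|\le2LR$.

Property (i) is attainable because $d\xi$ is an isometry at $s_0$. For (ii), the Hessian of $\langle a,\xi(\cdot)\rangle$ is $O(\|a\|)$ on $\bar B(s_0,1)$, whereas that of $\beta d^2(s_0,\cdot)$ is at least $2\beta$.

Let $\gamma=R/(2\max\{1,\|p^{(m)}\|\})$. For an orthonormal system $U=(u_1,\dots,u_m)$ in $T_{s_0}\mathcal M$, define
$$F(v)=UB_mU^\top v+2\beta v-\gamma\lambda u_1$$
and
$$f(x,y)=\langle F(\xi(x)),\xi(y)-\xi(x)\rangle+\beta\big(\|\xi(y)\|^2-\|\xi(x)\|^2\big).$$
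We have $\|DF\|\le L$, and $\|F(v)\|\le2LR$ for $\|v\|\le R$. So (ii) gives (A1). Proposition 2.1(ii) gives (A2) and circulation at most $K$. By (i),
$$f(x,y)+f(y,x)\le-2\beta\|\xi(x)-\xi(y)\|^2\le-\beta d^2(x,y).$$
The vector $\xi^*=\gamma Up^{(m)}$ satisfies $F(\xi^*)+2\beta\xi^*=0$. Thus $s^*=\exp_{s_0}\xi^*$ lies in $C\setminus\{s_0\}$ and solves (1.1), because
$$f(s^*,y)=\beta\|\xi(y)-\xi^*\|^2.\tag{4.7}$$

*Step 4: the choice of $U$.* When the method selects $x_k$, choose $u_k$ orthogonal to $u_1,\dots,u_{k-1}$ and to $\xi(x_1),\dots,\xi(x_k)$. After the output, choose the remaining $u_l$ orthogonal to their predecessors and to $\xi(x_1),\dots,\xi(x_{N+1})$. The dimension bound makes this possible.

Then $U^\top\xi(x_k)$ is supported on the first $k-1$ coordinates. By Step 1, $F(\xi(x_k))$, and hence $f(x_k,\cdot)$, depends only on $x_k$ and $u_1,\dots,u_k$. So all answers are consistent with the final $U$.

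In particular, $U^\top\xi(x_{N+1})$ is supported on the first $N$ coordinates. By (4.6),
$$d(x_{N+1},s^*)\ge\|\xi(x_{N+1})-\xi^*\|\ge\tfrac12q^N\|\xi^*\|=\tfrac12q^Nd(s_0,s^*).$$
The theorem follows from (4.5). □

**Remark 4.2.** Let $L\ge4096\beta$, $K\ge0$ and $\varepsilon\le\frac14$. Apply Theorem 4.3 with $\min\{K,L/4096\}$ in place of $K$. It shows that (4.3) is optimal up to an absolute constant in sufficiently high dimension.

Under the hypotheses of Theorem 4.3, (4.7) also gives $f(s^*,x_{N+1})>\beta d^2(s_0,s^*)/30$ whenever $N\le\sqrt{L(K+\beta)}/(46\beta)$. Hence the order in Theorem 4.2 is attained on the same instances, with $R=d(s_0,s^*)$ and $\varepsilon=\beta R^2/30$.

## 5. Examples

We evaluate the constants in two families. No numerical experiments are reported.

**Example 5.1.** The Nash–Cournot bifunction of [1, Example 5.1] is
$$f(x,y)=\langle Px+Qy+r,y-x\rangle,$$
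where $P$ and $Q$ are symmetric and $P\succeq Q\succeq0$. With $g(x)=\frac12\langle(P+Q)x,x\rangle+\langle r,x\rangle$, direct expansion gives
$$f(x,y)=g(y)-g(x)-\tfrac12\langle(P-Q)(y-x),y-x\rangle\le g(y)-g(x).$$
So $K=0$ in every metric.

In the Euclidean metric, (1.2) holds with $L=\|P-Q\|$. Suppose that $P\succeq\beta I$. Then the minimizer $s^*$ of $g$ on $C$ solves the EP, and $f(x,s^*)\le-\langle P(x-s^*),x-s^*\rangle$, which gives (A3)′. Theorem 4.1 requires $O(\sqrt{1+L/\beta}\,\ln(1/\varepsilon))$ programs.

**Example 5.2.** Let $\mathcal M$ be any Hadamard manifold, and let $o,p_1,\dots,p_m\in\mathcal M$. Put
$$\Phi(y)=m^{-1/2}\big(d(y,p_1),\dots,d(y,p_m)\big).$$
Let $B\neq0$ and $b$ be a matrix and a vector with nonnegative entries, with $B+B^\top\succeq0$. Define
$$f(x,y)=\langle B\Phi(x)+b,\Phi(y)-\Phi(x)\rangle+\beta\big(d^2(o,y)-d^2(o,x)\big).$$
A solution is an optimal location for a regularized Fermat–Weber problem whose weights depend on that location.

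The weights are nonnegative, so (A1) holds. Proposition 2.1 shows that $f$ is monotone, with $L=\|B\|$ and $K\le\frac14\|B-B^\top\|$. Lemma 2.2 with $\nu=2\beta$, together with monotonicity, gives (A3)′. The number of programs is therefore at most
$$c\,\beta^{-1}\sqrt{(\|B\|+\beta)(\|B-B^\top\|+\beta)}\,\ln(1/\varepsilon).$$
This bound does not depend on the curvature or on the distances between the points $p_k$.

## 6. Conclusions

The Lipschitz-type constant alone does not determine the cost of an equilibrium problem on a Hadamard manifold. The worst-case deterministic cost in high dimension is set by the geometric mean of $L$ and $K+\beta$, and an adaptive extragradient algorithm attains it with no dependence on curvature.

Our absolute constants are large and have not been optimized, and the optimal rate uses the value of $\beta$. We have not determined whether the rate can be reached with a single squared distance in each program. Nor have we determined whether $K$ can be replaced by the curl of the vector field $x\mapsto\operatorname{grad}_yf(x,y)|_{y=x}$ for every smooth monotone bifunction.
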